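# Nearly Tight Bounds on the Number of Reduced Newton Systems in Deterministic Methods for Strongly Monotone Affine Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many active set Newton methods for mixed complementarity problems solve only reduced systems, whose matrix is a principal submatrix of the Jacobian plus a multiple of the identity. We determine, up to logarithmic factors, how many such systems are needed to halve the error on a strongly monotone affine problem of dimension $n$ and condition number $\kappa$. For deterministic methods that learn about the problem only through these systems and function values, with all other computation free, the answer is $\min\{\kappa,(n\kappa)^{1/3},n\}$. More generally, if the diagonal shift in each system may take a fixed number $r$ of values, the answer is $\min\{\kappa,\sqrt n\,(\kappa^2/n)^{1/(4r-2)},n\}$. The same formulas hold for symmetric problems with condition number $\kappa^2$. The upper bounds are attained by methods that evaluate the mapping only at feasible points.

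*Mathematics subject classification:* 90C33, 90C60, 65K15.

*Key words:* Mixed complementarity problems, Active set methods, Reduced Newton systems, Lower bounds, Oracle complexity.

## 1. Introduction

This paper concerns the affine mixed complementarity problem (MCP). Given a box $[l,u]\subseteq R^n$ with $-\infty\le l_i<u_i\le+\infty$ and a mapping $F(x)=Mx+q$, one seeks $x^*\in[l,u]$ with

$$(x-x^*)^\top F(x^*)\ge0,\quad\forall x\in[l,u]. \tag{1}$$

We assume that, for some $\kappa\ge1$,

$$\|M\|\le1,\qquad d^\top Md\ge\|d\|^2/\kappa,\quad\forall d\in R^n, \tag{2}$$

so that $x^*$ exists and is unique. For symmetric $M$, (1) is a bound constrained convex quadratic program. Up to scaling, (1)–(2) is also the subproblem of regularized Josephy–Newton methods for nonlinear monotone problems, such as that of Solodov and Svaiter [18].

Han [6] combined the method of [18] with the active set strategy of Kanzow [9]. He retained feasibility, convergence of the whole sequence and, under local assumptions, a superlinear rate. Each iteration splits the indices into sets $\mathcal A$ and $\mathcal I$, prescribes $d_{\mathcal A}$, and solves a single *reduced system*

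$$(M_{\mathcal I\mathcal I}+\mu I)\,d_{\mathcal I}=b_{\mathcal I}-M_{\mathcal I\mathcal A}\,d_{\mathcal A}. \tag{3}$$

The result is accepted only if it solves the linearized problem. Otherwise an extragradient step is taken. The same systems, with $\mu=0$, underlie primal-dual active set methods [7], block principal pivoting [8] and reduced space methods [3]. We ask how fast any method built from them can be when it starts far from the solution.

Two upper bounds are immediate. The extragradient method [11] halves the error with $O(\kappa)$ evaluations of $F$, and $n$ products with $M$ reveal the whole matrix. Interior point methods need only $O(\sqrt n)$ systems per digit of accuracy in the complementarity gap, see [10] and, for recent developments, [13]. However, they add to $M$ a general diagonal matrix. The diagonal shift in (3) has only two values: $\mu$ on $\mathcal I$ and, in effect, $+\infty$ on $\mathcal A$.

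The published lower bounds known to us are of two kinds. Those for first order and matrix-vector methods [4, 15, 17] do not allow linear systems to be solved. Those for pivoting and active set methods concern particular pivoting schemes [14], or single-element updates for convex maximization [2]. Neither kind applies to methods that choose $\mathcal I$, $\mu$ and the right-hand side of (3) freely.

In this paper, we treat systems whose shift takes at most $r$ values, so that (3) belongs to the case $r=2$. We consider deterministic methods that access the problem only through such systems and values of $F$, and we count only these calls. Put

$$N_r(n,\kappa)=\min\Big\{\kappa,\ \sqrt n\,\big(\kappa^2/n\big)^{1/(4r-2)},\ n\Big\},\qquad\text{so that}\quad N_2(n,\kappa)=\min\{\kappa,(n\kappa)^{1/3},n\}.$$

We prove the following, with absolute constants throughout.

a). Every such method needs at least $\lfloor cN_r/r\rfloor$ calls in the worst case to halve the distance to the solution (Theorem 3.3).

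b). That distance can be reduced by a factor $\delta$ with $O(N_r\log(2\kappa)\log(2\kappa/\delta))$ calls, evaluating $F$ only at feasible points. For $r=2$, all the systems have the form (3) (Theorem 5.4).

c). Both statements hold for symmetric matrices with condition number $\kappa^2$ (Theorems 3.3 and 5.5).

Thus reduced systems give no improvement in order over the extragradient method when $\kappa\le\sqrt n$, and they obey a cube root law for $\sqrt n\le\kappa\le n^2$. Han's algorithm with fixed parameters does not attain this law (Remark 5.6). Moreover, each additional value of the shift can change the exponent. For $\kappa=n$ and $r=1,2,3,4,\dots$ the complexities are, up to logarithms,

$$n,\quad n^{2/3},\quad n^{3/5},\quad n^{4/7},\quad\dots,$$

and they decrease towards the interior point count $\sqrt n$.

The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [15]. The usual rotation argument is unavailable, because the systems single out coordinates. Instead we give the variables $r+1$ different scales, which $r$ shifts cannot all match. The upper bound applies Douglas–Rachford splitting [12] to a barrier problem, with a relative error test in the spirit of [18]. It also uses the fact that a vector of bounded $\ell_1$ norm has few large coordinates, which can be treated exactly by computing the corresponding columns. This idea appears in Ouyang's first order method for quadratics over the $\ell_1$ ball [16].

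We write $\|\cdot\|$ for the Euclidean and spectral norms, $e^i$ for the unit vectors, $P_V$ for the orthogonal projector onto a subspace $V$, and $[\cdot]^+$ for the projection onto $[l,u]$. The vectors $a\circ b$ and $a/b$ are formed componentwise, and $t_+=\max\{t,0\}$. Throughout, $\varepsilon=1/\kappa$.

## 2. Preliminaries

This section fixes the model of computation and collects the tools used later. Let $\mathcal M(n,\kappa)$ be the class of problems (1) that satisfy (2), and let $\mathcal S(n,\kappa)$ be its subclass with symmetric $M$.

**Definition 2.1.** *An $r$-level method is a deterministic procedure that is given the problem class, the box, a point $x^0\in[l,u]$ and an accuracy $\delta\in(0,1/2]$. It may adaptively make calls of two types:*

*a). choose $x\in R^n$ and receive $F(x)$;*

*b). choose $G\in\{M,M^\top\}$, $b\in R^n$ and a shift $\omega\in[0,\infty]^n$ with at most $r$ distinct entries, and receive $d$ and $Gd$, where*

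$$(Gd)_i+\omega_id_i=b_i\quad(\omega_i<\infty),\qquad d_i=b_i\quad(\omega_i=\infty). \tag{4}$$

*It must return $\hat x$ with $\|\hat x-x^*\|\le\delta\|x^0-x^*\|$. Its cost is the number of calls. All other computation is exact and free.*

By (2), system (4) is uniquely solvable. The values of the shift may change from call to call. The choice $\omega\in\{\mu,\infty\}^n$ gives (3), and $\omega\equiv\infty$ gives a product with $G$. On an affine problem, an iteration of Han's algorithm with the exact Jacobian costs $O(1)$ calls, since two values of $F$ determine all values along the line search.

The following facts are standard, see [5].

**Lemma 2.2.** *Let (2) hold, let $x\in[l,u]$ and put $e(x)=x-[x-F(x)]^+$. Then*

$$\tfrac13\|e(x)\|\le\|x-x^*\|\le2\kappa\|e(x)\|.$$

*The extragradient step $x'=[x-\frac12F(x)]^+$, $x''=[x-\frac12F(x')]^+$ satisfies*

$$\|x''-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-x'\|^2-\varepsilon\|x'-x^*\|^2\le(1-\tfrac38\varepsilon)\|x-x^*\|^2.$$

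Next we show that a subspace of small codimension contains a vector with one dominant entry. The proof compares trace and rank, as is usual for perturbed identity matrices [1].

**Lemma 2.3.** *Let $E\subseteq R^k$ be a subspace of dimension at most $j$, let $\Delta\ge1$, and suppose that $k>30j\Delta$. Then there are $p\perp E$ and an index $i$ such that*

$$p_i=\Delta,\qquad\max_{i'\ne i}|p_{i'}|\le\tfrac14,\qquad\sum_{i'\ne i}p_{i'}^2\le\Delta.$$

*Proof.* Suppose not. Then for each $i$ the compact convex set $\Delta e^i+C_i$, where

$$C_i=\{p:\ p_i=0,\ \|p\|_\infty\le\tfrac14,\ \|p\|\le\sqrt\Delta\},$$

misses $E^\perp$. Separation gives $a^i\in E$ with $a^i_i=1$ and $\max_{p\in C_i}p^\top a^i<\Delta$. The support function of an intersection of two norm balls is the infimal convolution of their support functions. Hence $a^i=e^i+X_i+Y_i$, where $X_i$ and $Y_i$ have zero $i$th entry and $\frac14\|X_i\|_1+\sqrt\Delta\,\|Y_i\|<\Delta$.

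The matrix $I+X+Y$ with rows $a^i$ has rank at most $j$. Every row of $X$ has $\ell_1$ norm at most $4\Delta$, so $k'\ge k/2$ of its columns have $\ell_1$ norm at most $8\Delta$. Pass to the principal submatrices on these $k'$ indices. Then $\|X\|\le\sqrt{32}\,\Delta\le6\Delta$ and $\|Y\|_F^2\le k'\Delta$. If $\Pi$ is the orthogonal projector onto the range of $I+X+Y$, then

$$k'=\operatorname{tr}\Pi(I+X+Y)\le j(1+6\Delta)+\sqrt{jk'\Delta}\le j(1+6\Delta)+\tfrac12k'+\tfrac12j\Delta.$$

Thus $k\le2k'\le30j\Delta$, a contradiction. $\square$

**Lemma 2.4.** *Let $C$ be a subspace of a Euclidean space $H$ with $\dim H\ge\dim C+2$, and let $y',s'\in H$. Suppose that $f,f'\in H$ are orthogonal to each other and to $C$, $y'$ and $s'$, and that $\|f\|\|f'\|\ge2|y'^\top s'|$. Then there are linear maps $w_H,v_H:C\to H$ such that, for all $c\in C$,*

$$w_H(c)+v_H(c)=c,\quad w_H(c)\perp v_H(c),\quad w_H(c)\perp s'+f',\quad v_H(c)\perp y'+f.$$

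*Proof.* For all real $\alpha,\beta$,

$$\|\alpha(y'+f)+\beta(s'+f')\|^2-\|\alpha y'-\beta s'\|^2=4\alpha\beta\,y'^\top s'+\alpha^2\|f\|^2+\beta^2\|f'\|^2\ge0.$$

So $y'+f\mapsto y'$, $s'+f'\mapsto-s'$ defines a linear map $X$ of norm at most one on $H_0=\operatorname{span}\{y'+f,s'+f'\}$. Since $\dim H_0^\perp\ge\dim C$, there is a linear map $Y:C\to H_0^\perp$ with $\|Yc\|^2=\|c\|^2-\|X^\top c\|^2$. Then $Q=X^\top+Y$ is an isometry on $C$, and

$$(Qc)^\top(y'+f)=c^\top(y'+f),\qquad(Qc)^\top(s'+f')=-c^\top(s'+f').$$

Take $w_H(c)=(c+Qc)/2$ and $v_H(c)=(c-Qc)/2$. $\square$

## 3. The Lower Bound

We answer the calls of a given method in such a way that two problems with distant solutions remain possible. Fix positive integers $T,h$ and real numbers $\Delta,K\ge1$ such that

$$m:=2(r+1)h\le n/2,\qquad h\ge200\,T\Delta,\qquad K\Delta^2\ge2m,\qquad\kappa\ge2^{16}\Delta K^r. \tag{5}$$

They will be chosen in the proof of Theorem 3.3. Split $\{1,\dots,m\}$ into classes $0,1,\dots,r$ of size $2h$, and put $\sigma_i=K^k$ on class $k$.

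Call $\eta\in R^m$ *$t$-admissible* if

$$\min_i\eta_i\ge\tfrac14,\qquad\sum_i(1-\eta_i)_+^2\le2t\Delta,\qquad\|\eta\|^2\le m+2t\Delta^2.$$

A *$t$-state* consists of mutually orthogonal subspaces $W,V\subseteq R^m$ of dimension at most $t$, together with $t$-admissible vectors $\xi,\zeta$, such that $y=\sigma\circ\xi$ and $s=\zeta/\sigma$ satisfy

$$y\perp V,\qquad s\perp W,\qquad y^\top s=m. \tag{6}$$

We start from the $0$-state $W=V=\{0\}$, $\xi=\zeta=(1,\dots,1)^\top$.

One may think of $W$ and $V$ as the revealed parts of the kernel and of the row space of a hidden matrix. By (6), the positive vector $y$ could still lie in the kernel, and the positive vector $s$ could still lie in the row space. No matrix has both properties.

We first show that admissible vectors have room to move.

**Lemma 3.1.** *Let $t<T$, let $\eta$ be $t$-admissible, let $J$ be a set of $h$ indices, and let $E\subseteq R^m$ be a subspace of dimension at most $4T$. Then there is $p\perp E$, supported on $J$, such that $\|p\|\ge\Delta$ and $\eta+p$ is $(t+1)$-admissible.*

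*Proof.* At most $8T\Delta$ entries of $\eta$ are smaller than $1/2$. So $J_0=\{i\in J:\eta_i\ge1/2\}$ has at least $192T\Delta$ elements. Put $g_i=(1-\eta_i)_+$. Apply Lemma 2.3 in $R^{J_0}$, with $j=6T$, to the restriction of $E+\operatorname{span}\{\eta,g\}$. Extend the resulting vector $p$ by zero, and let $i$ be its dominant index.

All entries of $\eta+p$ are at least $1/4$, and $\|\eta+p\|^2=\|\eta\|^2+\|p\|^2\le\|\eta\|^2+2\Delta^2$. The $i$th term of $\sum(1-\eta_{i'})_+^2$ does not increase. The remaining terms increase in total by at most

$$\sum_{i'\ne i}\big(-2g_{i'}p_{i'}+p_{i'}^2\big)\le2g_i\Delta+\Delta\le2\Delta,$$

because $g^\top p=0$ and $g_i\le1/2$. $\square$

The next lemma answers one call.

**Lemma 3.2.** *Let a $t$-state with $t<T$ be given. Let $\hat\omega\in(0,\infty]^m$ have at most $r$ distinct entries, let $b\in R^m$ and $\gamma\ge0$, and let $B:V\to V$ be positive semidefinite. Then there are $w,v\in R^m$ and a $(t+1)$-state with subspaces $W+\operatorname{span}\{w\}$ and $V+\operatorname{span}\{v\}$, such that $z=w+v$, $v_0=P_Vv$ and $v_1=v-v_0$ satisfy*

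$$\hat\omega_iz_i+(Bv_0+\gamma v_1)_i=b_i\quad(\hat\omega_i<\infty),\qquad z_i=b_i\quad(\hat\omega_i=\infty). \tag{7}$$

*Proof.* Let $\Gamma=\operatorname{diag}(1/(\hat\omega_i+\gamma))$, with $1/\infty=0$, and let $\Theta=I-\gamma\Gamma$. The diagonal entries $\theta_i$ of $\Theta$ are positive and take at most $r$ values. Put $c^0_i=b_i/(\hat\omega_i+\gamma)$ if $\hat\omega_i<\infty$, and $c_i^0=b_i$ otherwise. Then (7) reads

$$\Theta w+v+\Gamma(B-\gamma I)P_Vv=c^0. \tag{8}$$

Let $C_0=\operatorname{span}\{c^0\}+\Gamma(B-\gamma I)V$. Its dimension is at most $t+1$.

We first locate two sets of indices on which $\Theta$ does not match $\sigma$. Put $\rho_i=\sqrt{\theta_i}\,\sigma_i$ and sort these numbers. Let $J'$ index the $h$ smallest and $J$ the $h$ largest, and let $\rho_0=\max_{J'}\rho_i$. For each value $\theta$, the interval $[\rho_0,K\rho_0)$ contains $\sqrt\theta K^k$ for at most one $k$. So one of the $r+1$ classes has all its $2h$ numbers $\rho_i$ outside this interval. If $\min_J\rho_i<K\rho_0$, at most $2h-2$ of the numbers would lie outside. Hence

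$$\min_{J}\rho_i\ge K\max_{J'}\rho_i. \tag{9}$$

Next we update $\xi$ and $\zeta$. The subspaces $\tilde W=\Theta^{1/2}W$ and $\tilde V=\Theta^{-1/2}V$ are orthogonal. Put

$$H=(\tilde W+\tilde V)^\perp,\quad y'=P_H\Theta^{1/2}y,\quad s'=P_H\Theta^{-1/2}s,\quad C=P_H\Theta^{-1/2}C_0.$$

By (6), $\Theta^{1/2}y\in y'+\tilde W$ and $\Theta^{-1/2}s\in s'+\tilde V$, so $y'^\top s'=m$. The subspace $E_0=\tilde W+\tilde V+C+\operatorname{span}\{y',s'\}$ has dimension at most $3t+3\le3T$.

Apply Lemma 3.1 to $\xi$ and $J$ to get $p$ with $f:=\rho\circ p\perp E_0$. Apply it to $\zeta$ and $J'$ to get $p'$ with $f':=p'/\rho\perp E_0+\operatorname{span}\{f\}$. The vectors $y^+=\sigma\circ(\xi+p)$ and $s^+=(\zeta+p')/\sigma$ satisfy

$$\Theta^{1/2}y^+=\Theta^{1/2}y+f,\qquad\Theta^{-1/2}s^+=\Theta^{-1/2}s+f'.$$

Therefore (6) holds for $y^+$ and $s^+$. By (9) and (5), $\|f\|\|f'\|\ge K\Delta^2\ge2m$. Also $\dim H\ge m-2t\ge\dim C+2$, so Lemma 2.4 applies.

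For $c\in C_0$, write $\Theta^{-1/2}c=c_W+c_V+c_H$ along $\tilde W\oplus\tilde V\oplus H$, and define

$$w(c)=\Theta^{-1/2}\big(c_W+w_H(c_H)\big),\qquad v(c)=\Theta^{1/2}\big(c_V+v_H(c_H)\big).$$

These maps are linear, and $\Theta w(c)+v(c)=c$. The vector $w(c)$ is orthogonal to $V$, $v(c)$ and $s^+$, and $v(c)$ is orthogonal to $W$ and $y^+$. So every $c\in C_0$ yields a $(t+1)$-state.

It remains to satisfy (8). For this it suffices that the linear map $c\mapsto c+\Gamma(B-\gamma I)P_Vv(c)$ of $C_0$ into itself be injective. If $c$ lies in its kernel, then (7) holds for $w(c),v(c)$ with $b=0$. Multiplying by $z$ and using the orthogonality relations, we get

$$\sum_{\hat\omega_i<\infty}\hat\omega_iz_i^2+v_0^\top Bv_0+\gamma\|v_1\|^2=0.$$

Thus $z=0$. Since $w(c)\perp v(c)$, both vectors vanish, and so $c=0$. $\square$

We can now prove the main result of this section.

**Theorem 3.3.** *Let $n,r\ge1$ and $\kappa\ge1$. Every $r$-level method that attains the accuracy $\delta=1/2$ on $\mathcal M(n,\kappa)$ makes at least*

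$$\big\lfloor2^{-28}N_r(n,\kappa)/r\big\rfloor$$

*calls on some problem of that class. The same holds for $\mathcal S(n,\kappa^2)$.*

*Proof.* Let $T$ be the displayed number. We may assume $T\ge1$. Put

$$\kappa'=2^{-16}\kappa,\quad N'=N_r(n,\kappa'),\quad n'=\min\{n,\kappa'^2\},\quad\Delta=\frac{n'}{N'},\quad K=\frac{N'^2}{n'},\quad h=\Big\lfloor\frac{n'}{4(r+1)}\Big\rfloor.$$

The definition of $N_r$ gives $\sqrt{n'}\le N'\le n'$ and $N'^{2r-1}\le\kappa'n'^{r-1}$. It also gives $N'\ge2^{-16}N_r(n,\kappa)\ge4096rT$. Hence $\Delta,K\ge1$, $K\Delta^2=n'\ge2m$, $\Delta K^r\le\kappa'$, and $h\ge n'/(16r)\ge200T\Delta$. So (5) holds.

Write $x=(z,\lambda)\in R^m\times R^{n-m}$. The box is given by $z\ge\sigma/4$, with $\lambda$ free. We take $q=0$ and $x^0=(\sigma/4,0)$. An evaluation of $F$ is then a call (4) with $\omega\equiv\infty$.

Suppose that the method always makes at most $T$ calls. Adding idle calls, we may assume it makes exactly $T$. Each call will be answered by one application of Lemma 3.2. In the final state, $\|\xi\|^2$ and $\|\zeta\|^2$ are at most $2m\Delta$, so $\|y\|\|s\|\le2m\Delta K^r$. Together with admissibility and (5), this gives

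$$y\ge\sigma/4,\qquad s^\top z\ge m/16\ \text{ for all }z\ge\sigma/4,\qquad\varepsilon\|y\|\|s\|\le2^{-15}m. \tag{10}$$

For each class we shall find matrices $M_1,M_2$, both consistent with all answers, whose solutions $x^{(1)}$ and $x^{(2)}=(z^{(2)},\lambda^{(2)})$ satisfy

$$\|x^{(1)}\|\le\|y\|,\qquad\|\lambda^{(2)}\|\ge4\|y\|. \tag{11}$$

This suffices. Indeed, (11) implies $\|x^{(1)}-x^0\|\le\|y\|$ and $\|x^{(2)}-x^0\|\ge4\|y\|$. The common output would then satisfy both $\|\hat x-x^0\|\le\frac32\|y\|$ and $\|\hat x-x^0\|\ge2\|y\|$.

*The class $\mathcal S(n,\kappa^2)$.* Answer the first block of each call by Lemma 3.2 with $\hat\omega_i=\omega_i+\varepsilon^2$, $B=\frac12I$ and $\gamma=\frac12$, reporting the product $\varepsilon^2z+\frac12v$. Answer the second block as for the matrix $\varepsilon^2I$. After the last call, choose a unit vector $g\in R^{n-m}$ orthogonal to the second blocks of all the returned vectors $d$. With the final state, put

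$$\beta=\frac{m}{128\|y\|},\qquad\pi=\frac{(s-P_Vs,\,-\beta g)}{\|s\|},$$

$$M_1=\varepsilon^2I+\tfrac12\begin{pmatrix}P_V&0\\0&0\end{pmatrix},\qquad M_2=M_1+\tfrac14\pi\pi^\top.$$

Since $m\le\|y\|\|s\|$, we have $\|\pi\|^2\le2$. Also $\pi\perp V\times\{0\}$. So both matrices have their spectrum in $[\varepsilon^2,1]$. All answers are correct for $M_1$. They are also correct for $M_2$, because $\pi$ is orthogonal to every returned $d$.

The solution $x^{(j)}$ minimizes $x^\top M_jx$ over the box. Comparison with the feasible point $(y,0)$ gives $\|x^{(1)}\|\le\|y\|$. The feasible point $(y,128\|y\|g)$ is orthogonal to $\pi$, so the minimum for $M_2$ is at most $(129\varepsilon\|y\|)^2$. This bounds $\frac12\|P_Vz^{(2)}\|^2$ and $\frac14(\pi^\top x^{(2)})^2$. By (10),

$$\frac m{16}\le s^\top z^{(2)}=s^\top P_Vz^{(2)}+\|s\|\,\pi^\top x^{(2)}+\beta g^\top\lambda^{(2)}\le2^9\varepsilon\|y\|\|s\|+\beta\|\lambda^{(2)}\|\le\frac m{32}+\beta\|\lambda^{(2)}\|.$$

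This proves (11).

*The class $\mathcal M(n,\kappa)$.* We use matrices

$$M=\begin{pmatrix}\varepsilon I&\frac12A^\top\\-\frac12A&\varepsilon I\end{pmatrix},\qquad\|A\|\le1,$$

which satisfy (2). Changing the sign of the second block turns $M^\top$ into $M$, so we only need to answer calls with $G=M$.

Besides the $t$-state, we keep a linear isometry $U:V\to R^{n-m}$ and a subspace $Z\perp UV$ of dimension at most $t$. The answers will be correct for every $A$ such that

$$A=U\text{ on }V,\quad A=0\text{ on }W,\quad A^\top=U^\top\text{ on }UV,\quad A^\top=0\text{ on }Z. \tag{12}$$

For $d=(z,\lambda)$, the second block of (4) has the form $\lambda=c'+\Omega Az$. Here the vector $c'$ and the nonnegative diagonal matrix $\Omega$ are determined by the call. Choose a unit vector $g$ orthogonal to $UV$, $\Omega UV$, $Z$ and $c'$, which is possible since $n-m>3t+1$. Apply Lemma 3.2 with

$$\hat\omega_i=\omega_i+\varepsilon,\qquad B=\tfrac12U^\top\Omega U,\qquad\gamma=\tfrac12g^\top\Omega g,$$

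after subtracting $\frac12(U^\top c')_i$ from $b_i$ for those $i\le m$ with $\omega_i<\infty$. Set

$$\lambda=c'+\Omega\big(Uv_0+\|v_1\|g\big).$$

Extend $U$ to an isometry $U_+$ by $U_+v_1=\|v_1\|g$, and add to $Z$ the component of $\lambda$ orthogonal to the range of $U_+$. Every $A$ that satisfies the updated conditions (12) has

$$Az=Uv_0+\|v_1\|g,\qquad A^\top\lambda=U_+^\top\lambda=U^\top c'+2Bv_0+2\gamma v_1.$$

By (7), the pair $(z,\lambda)$ solves (4), and its product with $M$ is determined.

After the last call, let $\hat s$ be the unit vector along $s-P_Vs$. This difference is nonzero, since its inner product with $y$ is $m$. Let $g\perp UV+Z$ be a unit vector. Both

$$A_1=UP_V\qquad\text{and}\qquad A_2=A_1+g\hat s^\top$$

have norm at most one and satisfy (12). Let $M_1,M_2$ be the corresponding matrices.

Since $A_1y=0$, inequality (1) at the point $(y,0)$ gives $\varepsilon\|x^{(1)}\|^2\le\varepsilon\|y\|\|x^{(1)}\|$. Since $\lambda$ is free, $\lambda^{(2)}=A_2z^{(2)}/(2\varepsilon)$. Now $\|A_2z\|$ is the length of the projection of $z$ onto $V+\operatorname{span}\{s\}$. So (10) yields

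$$\|\lambda^{(2)}\|\ge\frac{s^\top z^{(2)}}{2\varepsilon\|s\|}\ge\frac{m}{32\varepsilon\|s\|}\ge4\|y\|.$$

This proves (11) and the theorem. $\square$

When $q=0$, (1) and (2) give $\|x^*\|\le\kappa\|x^0\|$. The infinite bounds in this construction can therefore be replaced by $\pm2\kappa\|x^0\|$, and the theorem also holds for bounded boxes.

## 4. The Algorithm

If $N_r=n$ or $n<4$, we simply read $M$ and $q$ with $n+1$ calls. If $N_r=\kappa$, we use the extragradient method of Lemma 2.2. In all remaining cases $r\ge2$, and

$$K:=(\kappa^2/n)^{1/(2r-1)}>1,\qquad N:=N_r(n,\kappa)=\sqrt{nK}\ge2. \tag{13}$$

We assume (13) in this section and in Lemmas 5.1–5.3. Define the levels

$$\mu_j=K^{2j-r-1}\quad(j=1,\dots,r),\qquad\text{so that}\quad\mu_1=\varepsilon N=1/\mu_r.$$

We first observe that shifts above $4\mu_r$ can be imitated by the shift $\infty$.

**Lemma 4.1.** *Let $D$ be diagonal, with $D_i\in\{\mu_1,\dots,\mu_{r-1}\}$ on a set $\mathcal I$ and $D_i\ge4\mu_r$ on its complement $\mathcal A$. There is a linear map $L$ such that*

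$$\|(M+D)Lb-b\|\le\varepsilon\|Lb\|,\quad\forall b\in R^n.$$

*One application of $L$ costs $O(\log2\kappa)$ calls, all with the shift $D_i$ on $\mathcal I$ and $\infty$ on $\mathcal A$.*

*Proof.* Given $p\in R^{\mathcal A}$, one call finds the vector $d$ with $d_{\mathcal A}=p$ that satisfies the rows $\mathcal I$ of $(M+D)d=b$. The call also yields the residual in the rows $\mathcal A$. This residual is $(D_{\mathcal A\mathcal A}+\Sigma)p-b'$, where $b'$ is linear in $b$ and

$$\Sigma=M_{\mathcal A\mathcal A}-M_{\mathcal A\mathcal I}(M_{\mathcal I\mathcal I}+D_{\mathcal I\mathcal I})^{-1}M_{\mathcal I\mathcal A},\qquad\|\Sigma\|\le1+1/\mu_1\le2\mu_r.$$

So the iteration $p^0=0$, $p^{j+1}=D_{\mathcal A\mathcal A}^{-1}(b'-\Sigma p^j)$ costs one call per step and contracts by a factor $1/2$. If $p^\infty$ is its limit and $j\ge1$, then $\|p^j\|\ge\|p^\infty\|/2$ and $\|p^j-p^{j-1}\|\le3\cdot2^{-j}\|p^\infty\|$. The residual at $p^j$ equals $\Sigma(p^j-p^{j-1})$, so its norm is at most $12\mu_r2^{-j}\|p^j\|$. As $\mu_r\le\kappa$, we may take for $Lb$ the vector $d$ belonging to $j=\lceil\log_2(12\kappa^2)\rceil$. $\square$

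For $\tau>0$ and $x$ in the open box $(l,u)$, let

$$\varphi_i(x)=\frac{\tau}{x_i-l_i}-\frac{\tau}{u_i-x_i},$$

where a term with an infinite bound is zero. An index is called *free* if both its bounds are infinite. Given $D$ and $L$ as in Lemma 4.1, put

$$d(x)=L\big(\varphi(x)-F(x)\big),\qquad v(x)=D^{1/2}d(x),\qquad w(x)=D^{1/2}x-D^{-1/2}\varphi(x).$$

Each map $x_i\mapsto w_i(x)$ is an increasing homeomorphism of $(l_i,u_i)$ onto $R$. So is $x_i\mapsto x_i-\varphi_i(x)$.

**Algorithm 4.2.** *(A feasible $r$-level method.)*

**Step 0** *(Initialization).* If $e(x^0)=0$, stop. Otherwise set $\tau=(2\kappa\|e(x^0)\|)^2/n$, and find $\bar x\in(l,u)$ with $\bar x-\varphi(\bar x)=x^0-F(x^0)$.

**Step 1** *(Choice of the shifts).* Let $a_i\in(0,\infty]$ be the distance from $\bar x_i$ to its nearest bound, and put $h_i=\tau/a_i^2$. Let $D_i$ be the smallest $\mu_j$ with $j\le r-1$ and $h_i\le K\mu_j$. If there is none, let $D_i=\max\{4\mu_r,h_i\}$. Set $\rho=\sqrt{n\tau}$, $z=0$ and $\Lambda=0$.

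**Step 2** *(Trial point).* Let $S$ be the set of nonfree indices with $|z_i|=\rho$. Find $x\in(l,u)$ such that

$$w_i(x)=w_i(\bar x)+z_i\quad(i\notin S),\qquad v_i(x)=0\quad(i\in S). \tag{14}$$

**Step 3** *(Truncated step).* Let $\alpha$ be the largest number in $(0,1]$ such that $|z_i+\alpha v_i(x)|\le\rho$ for all nonfree $i$. Record $(\alpha,x)$, and set $z:=z+\alpha v(x)$ and $\Lambda:=\Lambda+\alpha$. If $\Lambda<30N$, go to Step 2.

**Step 4** *(Averaging).* Set $\bar x:=\Lambda^{-1}\sum\alpha x$, summing over the pairs recorded since Step 1. Set $\tau:=\tau/2$ and go to Step 1.

We add some comments on these steps. A pass from Step 1 through Step 4 is called a *phase*. For $r=2$, Step 1 declares an index active when $\bar x_i$ is closer than $\sqrt\tau$ to a bound, which resembles the threshold rule of [6, 9]. Every system then has the form (3), with the same $\mu=(n/\kappa^2)^{1/3}$ throughout the run.

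While $S$ is empty, Steps 2 and 3 form an inexact, damped Douglas–Rachford iteration for $F(x)=\varphi(x)$. A coordinate that has traveled the distance $\rho$ enters $S$. From then on $z_i$ is frozen, and (14) treats that coordinate implicitly. Since $v_S(x)=0$, the stepsize $\alpha$ is positive, and $S$ only grows during a phase. Solving (14) means solving a known nonlinear system in $|S|$ unknowns, which Definition 2.1 does not charge for.

## 5. Global Convergence and Complexity

We measure progress by a function of the unknown solution. Let $s^*=F(x^*)$, let $\nu\le2n$ be the number of finite bounds, and put

$$\Psi_\tau(x)=(x-x^*)^\top\big(s^*-\varphi(x)\big)+\nu\tau+\tfrac\varepsilon4\|x-x^*\|^2.$$

Equivalently, $\Psi_\tau(x)=\sum_i\psi_i(x)+\frac\varepsilon4\|x-x^*\|^2$, where

$$\psi_i(x)=(x_i-x_i^*)s_i^*+\tau\,\frac{x_i^*-l_i}{x_i-l_i}+\tau\,\frac{u_i-x_i^*}{u_i-x_i}$$

and fractions with an infinite bound are omitted. Each term is nonnegative and convex on $(l,u)$. Thus $\Psi_\tau$ is nonnegative, convex in $x$, and nondecreasing in $\tau$. Within a phase we write $w^*=D^{1/2}x^*-D^{-1/2}s^*$.

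**Lemma 5.1.** *For every $x\in(l,u)$,*

$$\Psi_\tau(x)-\nu\tau\le v(x)^\top\big(w^*-w(x)\big)-\tfrac12\|v(x)\|^2. \tag{15}$$

*Moreover, (14) always has a solution.*

*Proof.* We omit the argument $x$. By Lemma 4.1, the point $p=x+d$ satisfies $Mp+q=\varphi-Dd+\eta$ with $\|\eta\|\le\varepsilon\|d\|$. Hence, by (2),

$$\begin{aligned}(p-x^*)^\top(\varphi-Dd-s^*)&\ge\varepsilon\|p-x^*\|^2-\varepsilon\|d\|\|p-x^*\|\\&\ge\tfrac\varepsilon2\|p-x^*\|^2-\tfrac\varepsilon2\|d\|^2\ \ge\ \tfrac\varepsilon4\|x-x^*\|^2-\varepsilon\|d\|^2.\end{aligned}$$

The left side equals $-(x-x^*)^\top(s^*-\varphi)+v^\top(w^*-w)-\|v\|^2$. Since $D_i\ge\mu_1\ge2\varepsilon$, we have $\varepsilon\|d\|^2\le\frac12\|v\|^2$. This proves (15).

Now fix $w_i$ for $i\notin S$ as in (14), and regard $x$ and $v$ as continuous functions of $w_S\in R^S$. By (15),

$$v_S^\top(w^*-w)_S\ge\tfrac\varepsilon4\|x-x^*\|^2+\tfrac14\|v\|^2-\nu\tau-\sum_{i\notin S}(w_i^*-w_i)^2.$$

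The identity $\varphi=F(x)+(M+D)d-\eta$ shows that $w$ is bounded whenever $x$ and $v$ are bounded. So the right side tends to $+\infty$ as $\|w_S\|\to\infty$. Thus the field $v_S$ points inward on a large sphere centered at $w_S^*$, and by Brouwer's theorem it has a zero. $\square$

The next lemma explains the choice of the levels.

**Lemma 5.2.** *Suppose that $\Psi_\tau(\bar x)\le8n\tau$ in Step 1. Then $w^*-w(\bar x)=f+g$, where $f$ vanishes at the free indices and*

$$\|f\|_1\le27N\rho,\qquad\|g\|^2\le32N\rho^2.$$

*Proof.* Put $g_i=\sqrt{\mu_1}\,(x_i^*-\bar x_i)$ if $D_i=\mu_1$, and $g_i=0$ otherwise. Then

$$\|g\|^2\le\mu_1\|\bar x-x^*\|^2\le\varepsilon N\cdot32n\tau/\varepsilon=32N\rho^2.$$

Let $f=w^*-w(\bar x)-g$. At a free index, $D_i=\mu_1$ and $s_i^*=\varphi_i=0$, so $f_i=0$.

For nonfree $i$, put $t_i=1+\psi_i(\bar x)/\tau$. Then $\sum t_i\le9n$. The term of $\psi_i$ that belongs to the nearest bound gives $|x_i^*-\bar x_i|\le a_it_i$. If $s_i^*\ne0$, then $x_i^*$ is a bound, and so $a_i|s_i^*|\le\psi_i(\bar x)$. Since $|\varphi_i(\bar x)|\le\tau/a_i$, we get $|s_i^*-\varphi_i(\bar x)|\le\tau t_i/a_i$.

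Step 1 ensures that $h_i\le KD_i$ for all $i$, and that $D_i\le4Kh_i$ unless $D_i=\mu_1$. Therefore

$$D_i^{-1/2}|s_i^*-\varphi_i(\bar x)|\le\sqrt{\tau K}\,t_i,\qquad D_i^{1/2}|x_i^*-\bar x_i|\le2\sqrt{\tau K}\,t_i\quad(D_i\ne\mu_1),$$

where the first inequality holds for every nonfree $i$. Summing gives $\|f\|_1\le27n\sqrt{\tau K}=27N\rho$. $\square$

**Lemma 5.3.** *A phase that starts with $\Psi_\tau(\bar x)\le8n\tau$ can be carried out with $O(N\log2\kappa)$ calls. The average $\bar x^+$ formed in Step 4 satisfies $\Psi_{\tau/2}(\bar x^+)\le4n\tau$.*

*Proof.* Let $z^*=w^*-w(\bar x)$. By (14), $v^\top(w^*-w)=v^\top(z^*-z)$ at each trial point. So (15) and $\alpha\le1$ give

$$2\alpha\big(\Psi_\tau(x)-\nu\tau\big)\le\|z^*-z\|^2-\|z^*-z-\alpha v\|^2.$$

Sum this over the steps made so far, and let $z$ and $S$ have their resulting values. By Lemma 5.2 and $\|z\|^2\ge|S|\rho^2$,

$$\begin{aligned}2\sum\alpha\big(\Psi_\tau(x)-\nu\tau\big)&\le2z^\top z^*-\|z\|^2\\&\le2\rho\|f\|_1+2\|g\|^2-\tfrac12\|z\|^2\ \le\ \big(118N-\tfrac12|S|\big)\rho^2.\end{aligned} \tag{16}$$

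Since $\Psi_\tau\ge0$ and $\nu\tau\le2\rho^2$, it follows that $|S|\le236N+8\Lambda$. Also $\Lambda\le30N+1$. Every step either has $\alpha=1$ or enlarges $S$, so the phase has $O(N)$ steps. At its end $\Lambda\ge30N$, and convexity and (16) give

$$\Psi_{\tau/2}(\bar x^+)\le\Psi_\tau(\bar x^+)\le2\rho^2+59N\rho^2/\Lambda\le4n\tau.$$

It remains to count the calls. When $i$ enters $S$, compute and store $Le^i$ and $LMe^i$. In Step 2, let $x'\in(l,u)$ be given by $w(x')=w(\bar x)+z$, and compute $F(x')$ and $d(x')$. For every $x$ that agrees with $x'$ outside $S$,

$$d(x)=d(x')+\sum_{i\in S}\Big[\big(\varphi_i(x)-\varphi_i(x')\big)Le^i-(x_i-x_i')LMe^i\Big].$$

So (14) can be solved with no further calls. In all, the phase uses $O(N)$ evaluations of $F$, products with $M$ and applications of $L$. $\square$

We are now in a position to match Theorem 3.3.

**Theorem 5.4.** *For all $n,r\ge1$, $\kappa\ge1$ and $\delta\in(0,1/2]$, there is an $r$-level method that attains the accuracy $\delta$ on $\mathcal M(n,\kappa)$ with*

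$$O\big(N_r(n,\kappa)\,\log(2\kappa)\,\log(2\kappa/\delta)\big)$$

*calls, with an absolute constant. It evaluates $F$ only in $[l,u]$ and does not use $M^\top$. For $r=2$, every call (4) is a reduced system (3), possibly with $\mathcal I=\emptyset$.*

*Proof.* By the opening remarks of Section 4, we may assume (13). Put $R=2\kappa\|e(x^0)\|$. By Lemma 2.2, $\|x^0-x^*\|\le R\le6\kappa\|x^0-x^*\|$. In Step 0 we have $n\tau=R^2$ and

$$s^*-\varphi(\bar x)=(I-M)(x^0-x^*)-(\bar x-x^*).$$

Hence

$$\Psi_\tau(\bar x)\le2n\tau+2R\|\bar x-x^*\|-\tfrac34\|\bar x-x^*\|^2\le4n\tau.$$

By Lemma 5.3 and induction, every phase starts with $\Psi_\tau(\bar x)\le8n\tau$. After $k$ phases, therefore,

$$\|\bar x-x^*\|^2\le32\kappa\,2^{-k}R^2\le1152\,\kappa^3\,2^{-k}\|x^0-x^*\|^2.$$

We stop after $k=\lceil\log_2(1152\kappa^3/\delta^2)\rceil$ phases and return $\bar x$. $\square$

**Theorem 5.5.** *Theorem 5.4 also holds with $\mathcal S(n,\kappa^2)$ in place of $\mathcal M(n,\kappa)$.*

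*Proof.* Let $A=(M-\varepsilon^2I)^{1/2}$, and consider on $[l,u]\times R^n$ the mapping

$$\hat F(x,\lambda)=(\varepsilon x+A\lambda+\kappa q,\ \varepsilon\lambda-Ax).$$

This problem belongs to $\mathcal M(2n,\kappa)$. Since $\hat F(x,\kappa Ax)=(\kappa F(x),0)$, its solution is $(x^*,\kappa Ax^*)$. The starting point $(x^0,\kappa Ax^0)$ is within $2\kappa\|x^0-x^*\|$ of it. We apply Theorem 5.4 with accuracy $\delta/(2\kappa)$, noting that $N_r(2n,\kappa)\le2N_r(n,\kappa)$. If that method would read the whole matrix, we read $M$ and $q$ instead.

Otherwise we must simulate the method without knowing $A$. First obtain $q=F(x^0)-Mx^0$. The second block of the initial residual is zero, so the norm in Step 0 is known. All indices of the second block are free. On them, both Algorithm 4.2 and the extragradient method only form linear combinations of vectors. We may therefore represent each second block as $A\xi$ and store $\xi$. A value of $\hat F$, or a product with its matrix, then costs one product with $M$.

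Every other call has the shift $\mu_1$ on the whole second block. Let $(b,A\xi)$ be its right-hand side, and put $\theta=\varepsilon+\mu_1$. The solution is $(d,A(d+\xi)/\theta)$, where $d_i=b_i$ if $\omega_i=\infty$, and otherwise

$$(Md)_i+\big(\theta(\varepsilon+\omega_i)-\varepsilon^2\big)d_i=\theta b_i-\big((M-\varepsilon^2I)\xi\big)_i.$$

This is a system (4) for $M$, with nonnegative shifts and no more levels than $\omega$. So each call is simulated by at most two calls. $\square$

**Remark 5.6.** With fixed parameters, Algorithm 3.1 of [6] needs order $\kappa$ iterations already for $n=2$. Write $\delta_0,c_0,\rho_0$ for its parameters $\delta,c,\rho$, and let it use the exact Jacobian. Take

$$F(x)=(x_1-a,\ x_2/\kappa),\qquad x_1\ge0,\quad x_2\text{ free},\qquad x^0=(a,1),$$

with $0<a\le\min\{\delta_0,c_0/\sqrt{2\rho_0\kappa}\}$. While $x_2\ge1/2$, index 1 is declared active. The Newton point then has first coordinate $0$, where the first component of the linearized mapping is negative, so the point is rejected. The extragradient step keeps $x_1=a$ and lowers $x_2$ by at most $1/(\rho_0\kappa)$. Halving the error thus takes at least $\rho_0\kappa/2$ iterations.

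## 6. Conclusions

For deterministic methods in the model of Definition 2.1, halving the error on a strongly monotone affine MCP takes $\min\{\kappa,(n\kappa)^{1/3},n\}$ reduced systems and function values, up to logarithmic factors. With a fixed number $r$ of shift values the count is $N_r(n,\kappa)$, and symmetry replaces the condition number by its square root. These exponents interpolate between first order methods and interior point methods.

The results count calls, not arithmetic operations. The lower bound makes no claim about randomized methods or about methods that read the entries of $M$. We have not determined the exact logarithmic factors or the exact dependence on $\delta$.
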